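# The Exact First-Order Latency of Differentially Private Quickest Change Detection over an Unknown Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite horizon latency problem of Huang and Veeravalli is studied for independent observations, with the added requirement that the alarm time be $\varepsilon$-differentially private. For every fixed $\varepsilon$ and every fixed pair of distinct distributions, a lower bound on the latency is derived and shown to be exact to first order as the horizon $T$ grows. No moment condition is needed. The false alarm and late detection levels must not be exponentially small in $T$, and their sum must stay bounded away from one. When both levels are negative powers of $T$, a recursive variant of the CuSum test, tuned to these powers, comes within $O(\log\log T)$ of the bound. A second test attains the first-order term without knowing the horizon or the post-change density. If enough observations precede the change, it does not need the pre-change density either.

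## I. Introduction

In quickest change detection (QCD), a detector watches a stream of observations and must raise an alarm soon after their distribution changes. Classical formulations control the mean delay [1], [2].

Motivated by piecewise stationary bandits, Huang and Veeravalli [3] control a quantile of the delay instead. They allow a false alarm within a horizon $T$ with probability $\delta_{\mathrm F}$, and minimize the *latency*, the delay that is reached with probability at most $\delta_{\mathrm D}$. Write
$$A=\log\frac{T}{\delta_{\mathrm F}},\qquad B=\log\frac1{\delta_{\mathrm D}},\qquad \Lambda(\theta)=\log\int f_0^{\theta}f_1^{1-\theta},$$
where $f_0$ and $f_1$ are the pre- and post-change densities. Their time-varying threshold CuSum (TVT-CuSum) test, with parameter $r>1$, does not use $T$ and has latency at most
$$\inf_{0<\theta<1}\frac{B+\theta\,[A+(r-1)\log T+\log\zeta(r)]}{|\Lambda(\theta)|}.\tag{1}$$
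Their lower bound is $(1+o(1))A/C$, where $C=\log\mathbb E_{f_1}[f_1/f_0]$ is assumed finite. They ask whether ignorance of the horizon explains the gap, and what happens when the densities are uncertain.

We determine how far this guarantee can be strengthened when the alarm time must also protect each individual observation. Under the conditions in the abstract, the minimum latency of an $\varepsilon$-private detector is $(1+o(1))N_\varepsilon(A,B)$, with $N_\varepsilon$ defined in (4). For polynomially small levels and densities with common support, this is below (1) once $\varepsilon$ is large enough. In that setting we also identify the values of $\varepsilon$ for which privacy has no first-order cost.

The latency criterion creates two difficulties. First, both early and late alarms may have to be very rare. The standard private stopping rule, the sparse vector technique [4], divides its privacy budget between noise on the statistic and noise on the threshold. Our tests apply the whole budget to both kinds of error. Second, the best statistic generally depends on $A/B$, and hence on the horizon. Without privacy one can run many tests in parallel, but composing private tests would divide the budget again. Theorem 3 avoids this loss.

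Private change detection was studied in [5] using the sparse vector technique. Private CuSum tests with bounds on the mean delay appear in [6], [7]. Canonne et al. [8] found the sample complexity of private simple tests up to constant factors and applied it to change detection. Their statistic, like ours, is Huber's clipped likelihood ratio [9]. A related one-sided rate governs private Bernoulli bandits [10]. Without privacy, order-optimal latency for unknown sub-Gaussian distributions is obtained in [11], and bounds with the Kullback–Leibler constant in [12], [13]. We know of no earlier result that gives the exact constant under privacy when the late detection level also decays.

Section II states the problem. Sections III and IV analyze the two tests, and Section V proves the lower bound. Section VI compares the result with (1), and Section VII concludes.

## II. Private Low Latency Quickest Change Detection

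Let $X_1,X_2,\dots$ be independent random vectors, with density $f_0$ for $n<\nu$ and $f_1$ for $n\ge\nu$ with respect to a common measure. We assume only that the two distributions differ. The corresponding law is $\mathbb P_\nu$, with $\mathbb P_\infty$ for no change. Put $L=\log(f_1/f_0)\in[-\infty,\infty]$.

A detector is a possibly randomized stopping time $\tau$. For $0<\varepsilon<\infty$, it is *$\varepsilon$-private* if
$$\mathbb P(\tau=n\mid x)\le e^{\varepsilon}\,\mathbb P(\tau=n\mid x'),\qquad n\in\mathbb N\cup\{\infty\},$$
whenever the input sequences $x$ and $x'$ differ in one position. Its latency is
$$d(\tau)=\min\{d\in\mathbb N:\ \mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}\ \text{ for all } m<\nu\le T-d\}.\tag{2}$$
Here $m\le T/2$ is a pre-change window as in [11], and $m=0$ is the setting of [3].

Let $d^*_\varepsilon$ be the smallest latency of an $\varepsilon$-private detector with $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$. The detectors in this minimum may depend on $T$ and on both densities. In all limits, $f_0$, $f_1$ and $\varepsilon$ are fixed.

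A *score* is a measurable function $g$ with values in $[0,1]$. Define
$$\Gamma_g(s,t)=-\frac1s\log\mathbb E_{f_0}e^{sg}-\frac1t\log\mathbb E_{f_1}e^{-tg},\tag{3}$$
extended by continuity to $s=0$ and $t=0$. For $A,B\ge0$, let
$$N_\varepsilon(A,B)=\inf\left\{\frac{A/s+B/t}{\Gamma_g(s,t)}:\ 0<s,t\le\varepsilon,\ \ \Gamma_g(s,t)>0\right\}.\tag{4}$$
By Lemma 1 in Appendix A, the best score is a clipped affine function of $L$, and the infimum is attained when $A,B>0$.

The set in (4) is nonempty, as one sees by taking $g=\mathbf 1\{f_1>f_0\}$ and small $s,t$. Also $\Gamma_g\le1$, so $N_\varepsilon$ lies between two positive multiples of $A+B$. As an infimum of linear functions with positive coefficients, it is nondecreasing, homogeneous, concave and upper semicontinuous. It is therefore continuous on the segment $A+B=1$. In particular, changing its arguments by $o(A+B)$ changes it by a factor $1+o(1)$.

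## III. Performance of the Saturating CuSum Detector

Fix a score $g$, a number $s\in(0,\varepsilon]$ and a slack $\xi\in(0,1]$. Let
$$G_n=g(X_n)-\frac{\log\mathbb E_{f_0}e^{sg}+\xi}{s},\qquad \beta_n=\log\frac{2n(1+\log n)^2}{\xi\,\delta_{\mathrm F}}.$$
Starting from $\pi_0=0$, compute
$$\rho_n=\max\{\pi_{n-1},\,e^{-\varepsilon\beta_n/s}\}\,e^{\varepsilon G_n},\qquad \pi_n=\frac{\rho_n}{1+\rho_n}.\tag{5}$$
The *saturating CuSum test* $\tau_{\mathrm S}$ stops at time $n$ with probability $\pi_n$, if it has not yet stopped. The first part of (5) is a CuSum recursion in multiplicative form. The second part removes from the statistic exactly the evidence that has been spent on the chance of stopping.

**Theorem 1 (Saturating CuSum Test: Privacy and False Alarm Probability).** *The test $\tau_{\mathrm S}$ is $\varepsilon$-private, and $\mathbb P_\infty(\tau_{\mathrm S}<\infty)\le\delta_{\mathrm F}$.*

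*Proof.* Let $x,x'$ differ at position $i$, with $g(x_i')\ge g(x_i)$. Put $\Delta_n=\log(\rho_n'/\rho_n)$ and $D_n=\log(\pi_n'/\pi_n)$. Both vanish for $n<i$. In logarithmic coordinates, both maps in (5) are nondecreasing and 1-Lipschitz, so
$$\varepsilon\ge\Delta_i\ge D_i\ge\Delta_{i+1}\ge D_{i+1}\ge\dots\ge0.$$
Since $1-\pi_j=\pi_j/\rho_j$, for $n\ge i$,
$$\log\frac{\mathbb P(\tau_{\mathrm S}=n\mid x')}{\mathbb P(\tau_{\mathrm S}=n\mid x)}=D_n-\sum_{j=i}^{n-1}(\Delta_j-D_j).$$
Both $D_n$ and the sum lie in $[0,\varepsilon]$, so their difference lies in $[-\varepsilon,\varepsilon]$. The bound on the sum also covers the event $\tau_{\mathrm S}=\infty$.

Next, let $a_n=\mathbb E_\infty\pi_n^{s/\varepsilon}$. Since $\pi_n\le\rho_n$ and $\mathbb E_\infty e^{sG_n}=e^{-\xi}$, we have $a_n\le e^{-\xi}(a_{n-1}+e^{-\beta_n})$. Therefore
$$\mathbb P_\infty(\tau_{\mathrm S}<\infty)\le\sum_n\mathbb E_\infty\pi_n\overset{(a)}{\le}\sum_na_n\le\frac1{e^\xi-1}\sum_ne^{-\beta_n}\overset{(b)}{\le}\delta_{\mathrm F}.$$
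Step (a) uses $\pi_n\le1$ and $s\le\varepsilon$. Step (b) uses $\sum_n n^{-1}(1+\log n)^{-2}\le2$. ∎

**Theorem 2 (Saturating CuSum Test: Latency).** *For every $T$ and $\delta_{\mathrm D}$, and every $t\in(0,\varepsilon]$ with $\Gamma_g(s,t)>\xi/s$,*
$$d(\tau_{\mathrm S})\le\left\lceil\frac{\beta_T/s+B/t}{\Gamma_g(s,t)-\xi/s}\right\rceil.\tag{6}$$

*Proof.* By (5), $\rho_\nu\ge e^{\varepsilon(G_\nu-\beta_\nu/s)}$ and $\rho_n\ge\pi_{n-1}e^{\varepsilon G_n}$. The product of the survival probabilities therefore telescopes:
$$\mathbb P(\tau_{\mathrm S}\ge\nu+d\mid X)\le\prod_{n=\nu}^{\nu+d-1}\frac{\pi_n}{\rho_n}\le\exp\Big(\varepsilon\Big[\frac{\beta_\nu}{s}-\sum_{n=\nu}^{\nu+d-1}G_n\Big]\Big).$$
A probability is at most its $(t/\varepsilon)$-th power, so the factor $\varepsilon$ may be replaced by $t$. Taking expectations gives
$$\mathbb P_\nu(\tau_{\mathrm S}\ge\nu+d)\le\exp\big(t\,[\beta_\nu/s-d(\Gamma_g(s,t)-\xi/s)]\big).$$
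Since $\beta_\nu\le\beta_T$, this proves (6). ∎

## IV. Performance of a Detector That Needs No Tuning

The false alarm guarantee of $\tau_{\mathrm S}$ holds for all horizons, but its best parameters depend on $A/B$. To remove this dependence, we take the maximum of many window statistics and privatize the time at which it crosses zero. These statistics need not move in the same direction when an observation changes, so the proof of Theorem 1 no longer applies. We use instead the fact that each observation has a finite lifetime.

**Theorem 3 (Private Crossing Time for Window Statistics).** *Let $K_1\le K_2\le\cdots$ be positive integers, let $\frac12\ge\gamma_1\ge\gamma_2\ge\dots>0$, and put*
$$\varepsilon_i=\frac{\varepsilon}{1+10\gamma_i},\qquad w_n=\frac2{\gamma_n}\log\frac{K_n}{\gamma_n}.$$
*Let $q_n$ be a real function of $x_1,\dots,x_n$. Suppose that changing $x_i$ changes $q_n$ by at most $\varepsilon_i$, and does not change it if $n\ge i+K_i$. Then there is an $\varepsilon$-private detector such that, for every input $x$ and every $n$,*
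$$\mathbb P(\tau\le n\mid x)\le\sum_{j\le n}\min\{1,e^{q_j}\},\qquad \mathbb P(\tau>n\mid x)\le e^{w_n-q_n}.\tag{7}$$

*Proof.* Let $\eta_n=\gamma_n/K_n^2$, so that $\gamma_n\eta_ne^{\gamma_nw_n}=1$. Let $\psi_n$ be the continuous function that vanishes for $v\le0$, equals $\eta_n(e^{\gamma_nv}-1)$ on $[0,w_n]$, and has slope one afterwards. Then
$$0\le\psi_n'\le\min\{1,\gamma_n(\eta_n+\psi_n)\},\qquad\psi_n(v)\ge v-w_n.$$
Put $p_n(v)=1-(1-\eta_n)e^{-\psi_n(v)}$. We have $(\log p_n)'=\psi_n'(1-p_n)/p_n$ and $p_n/(1-p_n)\ge\eta_n+\psi_n$. Hence $\log p_n$ is $\gamma_n$-Lipschitz.

Let $h_n$ be the largest $i$ with $i+K_i\le n$, or $0$ if there is none. Then $q_n$ depends only on the $x_i$ with $h_n<i\le n$. Starting from $M_0=0$, define
$$M_n=M_{n-1}+\psi_n(q_n-M_{n-1}),\qquad u_n=(M_{h_n}-q_n-M_{n-1})^+.$$
Thus $M_n$ is a smoothed running maximum. At time $n$, stop with probability $e^{-u_n}p_n(q_n-M_{n-1})$.

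If $u_n>0$, then $q_n<0$ and $M_n=M_{n-1}$. Whether or not $u_n$ vanishes, the probability of continuing at time $n$ is therefore $(1-\eta_ne^{-u_n})e^{M_{n-1}-M_n}$. With $\Pi_n=\prod_{j\le n}(1-\eta_je^{-u_j})$, we obtain
$$\mathbb P(\tau>n\mid x)=e^{-M_n}\,\Pi_n,\tag{8}$$
$$\mathbb P(\tau=n\mid x)=e^{-\max\{M_{n-1},\,M_{h_n}-q_n\}}\;p_n(q_n-M_{n-1})\;\Pi_{n-1}.\tag{9}$$

Since $M_n\ge q_n-w_n$, (8) gives the second bound in (7). The first bound is trivial if some $q_j>0$ with $j\le n$. Otherwise $M_j=0$ for all $j\le n$, and the stopping probability at time $j$ is $\eta_je^{q_j}$. This proves (7).

For privacy, let $x,x'$ differ at position $i$, and put $D_n=M_n'-M_n$. Nothing changes before time $i$. Since $0\le\psi_n'\le1$, each $D_n$ is a convex combination of $D_{n-1}$ and $q_n'-q_n$. Hence $|D_n|\le\varepsilon_i$, and from time $i+K_i$ onward $D_n$ moves monotonically toward zero. Consequently,
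$$\sum_k|D_k-D_{k-1}|\le(2K_i+1)\varepsilon_i.\tag{10}$$
We now bound the change in the logarithm of each factor in (9), for $n\ge i$.

At most one of $M_{h_n}$ and $q_n$ depends on $x_i$. The first factor therefore contributes at most $\varepsilon_i$.

The argument of $p_n$ changes by at most $2\varepsilon_i$. The second factor therefore contributes at most $2\gamma_i\varepsilon_i$.

For the third factor, $u\mapsto\log(1-\eta_je^{-u})$ is $2\eta_j$-Lipschitz on $u\ge0$, and
$$|u_j'-u_j|\le|q_j'-q_j|+\sum_{h_j<k\le j}|D_k-D_{k-1}|.$$
For fixed $k\ge i$, the condition $h_j<k\le j$ means $k\le j<k+K_k$. The sum of $\eta_j$ over these $j$ is at most $\gamma_k/K_k\le\gamma_i/K_i$. By (10), the third factor contributes at most
$$2\,\frac{\gamma_i}{K_i}\big[\varepsilon_i+(2K_i+1)\varepsilon_i\big]\le8\gamma_i\varepsilon_i.$$
The total is $(1+10\gamma_i)\varepsilon_i=\varepsilon$. The same bounds apply to (8), and hence to the event $\tau=\infty$. ∎

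The exponent in (9) is modeled on the inverse sensitivity mechanism [14]: it approximates how much the input must be altered to make $n$ the first crossing.

*Remark.* Without bounded lifetimes, a packing argument shows that a factor of two must be lost. Take $J$ groups of $k$ binary observations, with group sums $c_1,\dots,c_J$. Keep $q_n$ very negative until all are read, and then set
$$q_{Jk+j}=\varepsilon'\Big(2c_j-\sum_lc_l-k\Big)+w+2.$$
Each observation changes these statistics by $\varepsilon'$. Suppose that (7) holds with $w_n\le w=o(\log J)$, and take $k=\lceil(\log(5J)+w+2)/(2\varepsilon')\rceil$. On the input with ones exactly in group $j$, we have $\tau=Jk+j$ with probability at least $1/2$. Comparing these $J$ inputs with the zero input gives $Je^{-\varepsilon k}\le2$, so $\varepsilon\ge(2-o(1))\varepsilon'$.

We now specify the statistics. Set
$$R_n=4+\log\frac n{\delta_{\mathrm F}\delta_{\mathrm D}},\qquad K_n=\lceil R_n^2\rceil,\qquad\gamma_n=R_n^{-1/2},\qquad\tilde\beta_n=\log\frac{nK_n^3}{\delta_{\mathrm F}}.$$
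At time $n$, the $k_n=n-h_n\le K_n$ most recent observations may be used. Put $\bar\varepsilon_n=\varepsilon_{h_n+1}$, the smallest $\varepsilon_i$ among them.

Take a countable family of scores that is dense among all scores in $L^1(\mu)$ for every finite Borel measure $\mu$. Rational-valued step functions on rational boxes will do. Let $(g_j,s_j)_{j\ge1}$ list all pairs consisting of such a score and a rational number in $(0,\varepsilon)$. Define
$$H_{n,j,\ell}=\sum_{i=n-\ell+1}^ng_j(X_i)-\frac{\ell\log Z_{n,j}+\tilde\beta_n}{s_j},\qquad q_n=\max\Big\{-\tilde\beta_n,\ \bar\varepsilon_n\max_{j,\ell}H_{n,j,\ell}\Big\}.$$
The inner maximum is over $j\le K_n$ with $s_j\le\bar\varepsilon_n$, and over the lengths $\ell\ge1$ given below. An empty maximum is $-\infty$. Applying Theorem 3 gives two tests:

- The test $\tau_{\mathrm U}$ uses $Z_{n,j}=\mathbb E_{f_0}e^{s_jg_j}$ and $\ell\le k_n$.
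- The test $\hat\tau_{\mathrm U}$ uses $Z_{n,j}=k_n^{-1}\sum_{h_n<i\le n}e^{s_jg_j(X_i)}$ and $\ell\le e^{-\varepsilon}k_n$.

Neither test uses $T$ or $f_1$, and $\hat\tau_{\mathrm U}$ does not use $f_0$.

**Theorem 4 (Untuned Tests: Privacy, False Alarm Probability and Latency).** *Both tests are $\varepsilon$-private and satisfy $\mathbb P_\infty(\tau<\infty)\le\delta_{\mathrm F}$. For $\hat\tau_{\mathrm U}$, this bound holds under every i.i.d. law. As $T\to\infty$, uniformly in $\delta_{\mathrm F},\delta_{\mathrm D}\in(0,1)$ and $m$,*
$$d(\tau_{\mathrm U})\le(1+o(1))N_\varepsilon(A,B).\tag{11}$$
*The same bound holds for $\hat\tau_{\mathrm U}$ if $m/\log\frac e{\delta_{\mathrm F}\delta_{\mathrm D}}\to\infty$.*

*Proof.* Regard $H_{n,j,\ell}$ as a function of one value $g_j(X_i)\in[0,1]$. The derivative of the sum is $0$ or $1$. The derivative of $\ell s_j^{-1}\log Z_{n,j}$ is $0$ for $\tau_{\mathrm U}$, and lies in $[0,\ell e^\varepsilon/k_n]\subseteq[0,1]$ for $\hat\tau_{\mathrm U}$. Thus one observation changes $H_{n,j,\ell}$ by at most one, and Theorem 3 applies.

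With no change, $\mathbb E e^{s_jH_{n,j,\ell}}\le e^{-\tilde\beta_n}$. For $\tau_{\mathrm U}$ this follows from independence. For $\hat\tau_{\mathrm U}$, exchangeability lets us replace the product of $e^{s_jg_j(X_i)}$ over the last $\ell$ observations by its average over all $\ell$-subsets of the $k_n$ observations. By Maclaurin's inequality, that average is at most $Z_{n,j}^\ell$. Since $\min\{1,e^{\bar\varepsilon_nH}\}\le e^{s_jH}$, (7) gives
$$\mathbb P_\infty(\tau<\infty)\le\sum_n(1+K_n^2)e^{-\tilde\beta_n}\le\sum_n\frac{2\delta_{\mathrm F}}{n(4+\log n)^2}\le\delta_{\mathrm F}.$$

For the latency, fix $\xi>0$. By density of the scores and continuity of $N_\varepsilon$ on the segment $A+B=1$, there is a finite set of triples $(g_j,s_j,t)$, with $t<\varepsilon$, that attains (4) within a factor $1+\xi$ for all arguments.

Let $A_\nu=\log(\nu/\delta_{\mathrm F})$. Choose the triple for $(A_\nu,B)$, and write $\Gamma=\Gamma_{g_j}(s_j,t)$. Put
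$$\ell=\lceil(1+2\xi)N_\varepsilon(A_\nu,B)\rceil,\qquad n=\nu+\ell-1.$$
As $R_\nu\to\infty$, we have $\ell=\Theta(R_\nu)$, $R_n\sim R_\nu$, $\tilde\beta_n=A_\nu+o(R_\nu)$ and $w_n=o(R_\nu)$.

The index $i=h_n+1$ satisfies $n<i(1+K_n)$, so $R_i\sim R_n$. It follows that $\bar\varepsilon_n\to\varepsilon$. Also, either $h_n=0$ or $k_n\ge K_{h_n}$, so eventually $k_n\ge\min\{n,R_\nu^2/2\}$. For large $R_\nu$, the pair $(j,\ell)$ is therefore included in $q_n$, and $t\le\bar\varepsilon_n$. Then
$$\begin{aligned}\mathbb P_\nu(\tau_{\mathrm U}>n)&\overset{(a)}{\le}\mathbb E_\nu\exp\big(t\,[w_n/\bar\varepsilon_n-H_{n,j,\ell}]\big)\\&=\exp\big(t\,[w_n/\bar\varepsilon_n+\tilde\beta_n/s_j-\ell\Gamma]\big)\overset{(b)}{\le}\delta_{\mathrm D}e^{-cR_\nu}\end{aligned}\tag{12}$$
for some $c>0$ that does not depend on $\nu$, $\delta_{\mathrm F}$ or $\delta_{\mathrm D}$. Step (a) raises the second bound in (7) to the power $t/\bar\varepsilon_n\le1$. Step (b) uses $\ell\Gamma\ge A_\nu/s_j+B/t+\xi\Gamma N_\varepsilon(A_\nu,B)$.

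Since $R_\nu\ge\log\nu$, this covers all $\nu$ beyond a constant $\nu_0$. For earlier change-points, use the window starting at $\nu_0$. Hence $d(\tau_{\mathrm U})\le(1+2\xi)N_\varepsilon(A,B)+\nu_0+1$ for $T\ge\nu_0$, which proves (11).

For $\hat\tau_{\mathrm U}$, the condition on $m$ gives $R_\nu\to\infty$ and $k_n/R_\nu\to\infty$ uniformly in $\nu>m$. Thus $\ell$ is again allowed, and only $o(k_n)$ terms of $Z_{n,j}$ are post-change. For any fixed $\xi'>0$, Hoeffding's inequality eventually gives
$$\mathbb P_\nu\big(Z_{n,j}>e^{\xi'}\mathbb E_{f_0}e^{s_jg_j}\big)\le e^{-R_\nu}\le\delta_{\mathrm D}/2.$$
Outside this event, $H_{n,j,\ell}$ is at least its value for $\tau_{\mathrm U}$ minus $\ell\xi'/s_j$. For small enough $\xi'$, the calculation (12) then bounds the remaining probability by $\delta_{\mathrm D}e^{-cR_\nu/2}\le\delta_{\mathrm D}/2$. ∎

## V. Information-Theoretic Lower Bound on the Private Latency

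We now show that no private detector does better, even if it knows the horizon and both densities.

**Theorem 5 (Lower Bound for Private Latency).** *Let $T\to\infty$, with $\log\frac1{\delta_{\mathrm F}\delta_{\mathrm D}}=o(T)$ and $\delta_{\mathrm F}+\delta_{\mathrm D}\le1-\kappa$ for a fixed $\kappa>0$. Then*
$$d^*_\varepsilon\ge(1-o(1))N_\varepsilon(A,B).$$
*If $\delta_{\mathrm F}=T^{-a}$ and $\delta_{\mathrm D}=T^{-b}$ with fixed $a,b>0$, then $d^*_\varepsilon\ge N_\varepsilon(A,B)-O(\log\log T)$.*

*Proof.* Let $\tau$ be feasible with latency $d$. We may assume $d\le N_\varepsilon(A,B)$. Then $d=O(A+B)$, and eventually $d\le T/4$.

As in [2], [3], consider the disjoint windows $[\nu,\nu+d)$ with $\nu=m+1+id\le T-d$. There are at least $T/(4d)$ of them, so one satisfies $\mathbb P_\infty(\nu\le\tau<\nu+d)\le4d\delta_{\mathrm F}/T$. For this $\nu$, define
$$\phi(x)=\mathbb P_\infty\big(\tau<\nu+d\ \big|\ \tau\ge\nu,\ (X_\nu,\dots,X_{\nu+d-1})=x\big)$$
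by averaging over the earlier observations.

The event $\{\tau\ge\nu\}$ does not depend on the window, and has probability at least $1-\delta_{\mathrm F}\ge\kappa$. Hence $\phi$ and $1-\phi$ each change by at most a factor $e^\varepsilon$ when one coordinate changes. Moreover,
$$\mathbb E_{f_0}\phi\le e^{-A_1},\qquad\mathbb E_{f_1}(1-\phi)\le\frac{\delta_{\mathrm D}}{1-\delta_{\mathrm F}}\le e^{-B_1},$$
where $A_1=A-\log(4d/\kappa)$ and $B_1=B-\log(1/\kappa)$. We also have $\mathbb E_{f_1}\phi\ge\kappa$ and $\mathbb E_{f_0}(1-\phi)\ge\kappa$.

Let $c_d=\log(10\sqrt d)+21\varepsilon$. If $A_1,B_1>c_d$, Lemma 2 in Appendix B gives
$$d\ge N_\varepsilon(A_1-c_d,\,B_1-c_d).\tag{13}$$
If $B_1\le c_d$, we use the first bound of Lemma 3 in Appendix C. If $A_1\le c_d$, we use its second bound. In every case, $d$ is at least the value of $N_\varepsilon$ at a point within $O(\sqrt{A+B})$ of $(A,B)$. This proves the first claim.

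For polynomial levels, (13) applies for large $T$. Its arguments are at least $1-O(\log\log T/\log T)$ times $A$ and $B$. Monotonicity and homogeneity give the second claim. ∎

**Corollary 1.** *Under the conditions of Theorem 5, $d^*_\varepsilon=(1+o(1))N_\varepsilon(A,B)$, and this is attained without knowledge of $T$ or $f_1$. If $\delta_{\mathrm F}=T^{-a}$ and $\delta_{\mathrm D}=T^{-b}$ with fixed $a,b>0$, then*
$$d^*_\varepsilon=N_\varepsilon(1+a,b)\log T+O(\log\log T).$$

*Proof.* Combine Theorems 4 and 5. For the sharper upper bound, use (6) with $\xi=1/\log T$ and a triple that attains $N_\varepsilon(1+a,b)$. ∎

## VI. Comparison with the TVT-CuSum Bound

In this section, $f_0$ and $f_1$ are mutually absolutely continuous, and both levels are negative powers of $T$. Put
$$N_\infty(A,B)=\min_{0<\theta<1}\frac{\theta A+(1-\theta)B}{|\Lambda(\theta)|}.$$
The minimizer $\theta^*$ exists and is unique, because $|\Lambda|$ is strictly concave and vanishes at both endpoints.

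By the classical trade-off between error exponents [15], [16], a test with errors $e^{-A}$ and $e^{-B}$ needs $(1+o(1))N_\infty(A,B)$ observations when $A,B\to\infty$ proportionally. The window argument of Theorem 5 therefore makes this a lower bound on the latency of all detectors, private or not. Let $\operatorname{osc}L$ be the essential supremum of $L$ minus its essential infimum.

**Corollary 2.** *For $A,B>0$, $N_\varepsilon(A,B)$ decreases to $N_\infty(A,B)$ as $\varepsilon\to\infty$. The two are equal if and only if*
$$\varepsilon\ge\max\{\theta^*,1-\theta^*\}\operatorname{osc}L.\tag{14}$$

*Proof.* Let $\theta=t/(s+t)$. Hölder's inequality gives
$$(\mathbb E_{f_0}e^{sg})^\theta(\mathbb E_{f_1}e^{-tg})^{1-\theta}\ge e^{\Lambda(\theta)},$$
with equality exactly when $(s+t)g-L$ is almost surely constant. Equivalently, the ratio in (4) is at least $(\theta A+(1-\theta)B)/|\Lambda(\theta)|$, with the same equality case.

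Since (4) is attained, $N_\varepsilon=N_\infty$ exactly when some $s,t\le\varepsilon$ satisfy $t/(s+t)=\theta^*$ and $s+t\ge\operatorname{osc}L$. This is (14). For the limit, fix $\theta=\theta^*$ and $s+t=2k$, and let $2kg-k$ be $L$ clipped to $[-k,k]$. Dominated convergence applies as $k\to\infty$. ∎

The coefficient of $\log T$ in $N_\infty$ is strictly smaller than that in (1), since $B$ is replaced by $(1-\theta)B$. The tests of Section IV therefore improve on (1) for all sufficiently large finite $\varepsilon$.

As an example, let the observations change from Bernoulli$(1/4)$ to Bernoulli$(3/4)$, with $\delta_{\mathrm F}=T^{-1}$ and $\delta_{\mathrm D}=T^{-2}$. Even as $r\downarrow1$, the bound (1) is about $20.3\log T$. Here $\theta^*=1/2$ and $\operatorname{osc}L=2\log3$, so
$$d^*_\varepsilon\sim\frac{2\log T}{\log(2/\sqrt3)}\approx13.9\log T$$
if and only if $\varepsilon\ge\log3$. For the Gaussian pair simulated in [3], $L$ is unbounded, and every finite $\varepsilon$ strictly increases the leading constant.

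## VII. Conclusion

For a fixed pair of distributions and a fixed privacy level, we determined the optimal private latency to first order under the conditions of Theorem 5. For polynomial levels, we determined it to within $O(\log\log T)$. Ignorance of the horizon and of the post-change density costs nothing to first order. The same holds for the pre-change density when the pre-change window satisfies the condition of Theorem 4. The coefficient of $\log\log T$, and the cost of shorter pre-change windows, remain open.

## Appendix A: Proof of Lemma 1

**Lemma 1.** *Let $s,t\ge0$ with $s+t>0$. For some $z$, the score*
$$g=\min\Big\{1,\max\Big\{0,\frac{L+z}{s+t}\Big\}\Big\}$$
*maximizes $\Gamma_g(s,t)$ and has the following property. Put $Z_0=\mathbb E_{f_0}e^{sg}$ and $Z_1=\mathbb E_{f_1}e^{-tg}$. The densities $P=f_0e^{sg}/Z_0$ and $Q=f_1e^{-tg}/Z_1$ have a coupling $(X,Y)$ with*
$$\mathbf 1\{X\ne Y\}=g(Y)-g(X)\quad\text{almost surely}.\tag{15}$$
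*Moreover, $\max_g\Gamma_g$ is continuous, and (4) is attained when $A,B>0$.*

*Proof.* The map $z\mapsto\log(Z_0/Z_1)$ is continuous from $[0,s+t]$ into itself. Choose a fixed point. Then $\log(Q/P)=L+z-(s+t)g$, so $g=1$ where $Q>P$ and $g=0$ where $Q<P$. The maximal coupling therefore satisfies (15).

For any score $\tilde g$, Jensen's inequality under $P$ and $Q$ gives
$$\Gamma_{\tilde g}(s,t)\le\Gamma_g(s,t)+\int(Q-P)(\tilde g-g)\le\Gamma_g(s,t).$$
A score has variance at most $1/4$ under every law, so the functions $\Gamma_g$ are uniformly Lipschitz in $(s,t)$. Their maximum is thus continuous. Finally, when $A,B>0$, the ratio in (4) diverges as $s$ or $t$ tends to zero, so its infimum is attained. ∎

## Appendix B: Proof of Lemma 2

Call a $[0,1]$-valued function $\phi$ of $n$ observations a *private test* if $\phi$ and $1-\phi$ each change by at most a factor $e^\varepsilon$ when one observation changes. Couplings are a standard tool for lower bounds on such tests [8], [17]. Here we couple the two tilted laws of Lemma 1.

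Let $\mathbf X,\mathbf Y$ consist of $n$ independent copies of that coupling, and put $U=\sum_ig(X_i)$ and $V=\sum_ig(Y_i)$. By (15), the Hamming distance between $\mathbf X$ and $\mathbf Y$ is exactly $V-U$.

**Lemma 2.** *Let $c_n=\log(10\sqrt n)+21\varepsilon$ and $A',B'>0$. If a private test satisfies $\mathbb E_{f_0}\phi\le e^{-A'-c_n}$ and $\mathbb E_{f_1}(1-\phi)\le e^{-B'-c_n}$, then $n\ge N_\varepsilon(A',B')$.*

*Proof.* By Lemma 1, the quantity $A'/s+B'/t-n\Gamma_g(s,t)$ attains its minimum over scores and over $0<s,t\le\varepsilon$. It suffices to show that this minimum is nonpositive. Suppose that it is positive. Take a minimizer, with $g$ as in Lemma 1, and put
$$u=\frac{A'+n\log Z_0}{s},\qquad v=-\frac{B'+n\log Z_1}{t}.$$
The minimum equals $u-v$, so $u>v$.

With $g$ fixed, $\partial u/\partial s=(\mathbb EU-u)/s$ and $\partial v/\partial t=(\mathbb EV-v)/t$. Minimality gives $\mathbb EU\le u$, with equality if $s<\varepsilon$. It also gives $\mathbb EV\ge v$, with equality if $t<\varepsilon$. Since $U\le V$ and $u>v$, at most one of $s,t$ is below $\varepsilon$.

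Choose a fixed convex combination $W$ of $U$ and $V$ with $\mathbb EW\in[v,u]$. Take $W=U$ if $s<\varepsilon$, and $W=V$ if $t<\varepsilon$. On the event $\mathcal E=\{|W-\mathbb EW|\le20\}$,
$$s(U-u)\le20\varepsilon-\varepsilon(u-U)^+,\qquad t(v-V)\le20\varepsilon-\varepsilon(V-v)^+.\tag{16}$$
Indeed, $U\le W\le u+20$, and if $s<\varepsilon$ then also $|U-u|\le20$. This gives the first inequality, and the second is symmetric.

We claim that $\mathbb P(\mathcal E)\ge1/(2\sqrt n)$. The variable $W$ is a sum of $n$ i.i.d. $[0,1]$-valued variables, so its standard deviation $\sigma$ is at most $\sqrt n/2$. If $\sigma\le10$, Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge3/4$. Otherwise, the absolute third central moments sum to at most $\sigma^2$. The Berry–Esseen theorem [18] then bounds the error of the normal approximation to the distribution function by $0.8/\sigma$, so
$$\mathbb P(\mathcal E)\ge\frac{40e^{-2}}{\sigma\sqrt{2\pi}}-\frac{1.6}\sigma\ge\frac1{2\sigma}.$$
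This proves the claim.

Changing measure in the two error bounds gives
$$\mathbb E\big[\phi(\mathbf X)e^{s(u-U)}\big]\le e^{-c_n},\qquad\mathbb E\big[(1-\phi(\mathbf Y))e^{t(V-v)}\big]\le e^{-c_n}.$$
By Markov's inequality, each integrand exceeds $\frac12e^{-21\varepsilon}$ with probability at most $1/(5\sqrt n)$. Hence some outcome in $\mathcal E$ avoids both exceptions. For this outcome, (16) yields
$$\phi(\mathbf X)\le\tfrac12e^{-\varepsilon[1+(u-U)^+]},\qquad1-\phi(\mathbf Y)\le\tfrac12e^{-\varepsilon[1+(V-v)^+]}.$$
Since $u>v$, the Hamming distance $V-U$ is less than $(u-U)^++(V-v)^+$. Some input $\mathbf z$ therefore lies within distance $\lceil(u-U)^+\rceil$ of $\mathbf X$ and within distance $(V-v)^+$ of $\mathbf Y$. Privacy then gives both $\phi(\mathbf z)<\frac12$ and $1-\phi(\mathbf z)<\frac12$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

**Lemma 3.** *Let $\phi$ be a private test on $n$ observations, and let $e_n=\log(2/\kappa)+\varepsilon\sqrt{n/\kappa}$.*

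1. *If $\mathbb E_{f_0}\phi\le e^{-A'}$ and $\mathbb E_{f_1}\phi\ge\kappa$, then $n\ge N_\varepsilon((A'-e_n)^+,0)$.*
2. *If $\mathbb E_{f_1}(1-\phi)\le e^{-B'}$ and $\mathbb E_{f_0}(1-\phi)\ge\kappa$, then $n\ge N_\varepsilon(0,(B'-e_n)^+)$.*

*Proof.* Use the coupling of Appendix B with $s=\varepsilon$ and $t=0$, so that $Q=f_1$. Then
$$e^{-A'}\ge Z_0^n\,\mathbb E\big[\phi(\mathbf X)e^{-\varepsilon U}\big]\overset{(a)}{\ge}Z_0^n\,\mathbb E\big[\phi(\mathbf Y)e^{-\varepsilon V}\big]\overset{(b)}{\ge}e^{-n\varepsilon\Gamma_g(\varepsilon,0)-e_n}.$$
Step (a) applies privacy across Hamming distance $V-U$. Step (b) uses $\mathbb E\phi(\mathbf Y)\ge\kappa$ and Chebyshev's bound $\mathbb P(V>\mathbb EV+\sqrt{n/\kappa})\le\kappa/4$.

Thus $n\varepsilon\Gamma_g(\varepsilon,0)\ge A'-e_n$. Letting $t\downarrow0$ in (4) proves the first statement. The second follows by exchanging $f_0$ with $f_1$, $\phi$ with $1-\phi$, $g$ with $1-g$, and $s$ with $t$. ∎
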